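# Stochastic Linear Quadratic Control with Unknown Drift: When One Short Trajectory Is Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what one exactly observed trajectory of a linear Itô system reveals about its drift, in arbitrarily short time and with arbitrarily little control energy. The system has $n$ states, $m$ inputs and $d$ Brownian motions, with known state- and control-dependent diffusion. Under a Kalman-type rank condition, and for almost every initial state, an online algorithm recovers the drift exactly modulo an explicit subspace. No algorithm can resolve that subspace as time and energy vanish. This yields a necessary and sufficient condition for zero minimax regret in the infinite horizon linear quadratic problem, over compact sets of stabilizable drifts satisfying the rank condition. For almost all diffusion coefficients and initial states, either all but $d$ drift parameters are revealed or none is. The first case holds almost everywhere exactly when there is no nonsingular bilinear map $\mathbb R^n\times\mathbb R^{m+1}\to\mathbb R^d$.

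## I. Introduction

Reinforcement learning (RL) replaces knowledge of a model by observation of its trajectories. In continuous time the observation can be local, because Bellman's identity holds on every time interval, however short. For a deterministic linear quadratic (LQ) problem, a short piece of a sufficiently excited trajectory determines the optimal control.

Noise appears to remove this advantage. Bellman's identity then holds only in expectation, and a short piece of a nondegenerate diffusion says almost nothing about its drift. When the control enters the diffusion term, however, the controller also shapes the noise in its own data. This paper finds out exactly how much that is worth in stochastic LQ (SLQ) problems.

### A. Related Work

Vrabie *et al.* [2] used local trajectories to run policy iteration for deterministic systems without the state matrix $A$. Li *et al.* [1] extended this to systems with diffusion term $(CX+Du)\,dW$. Their algorithm needs $B,C,D$ and an initial stabilizer. Each iteration uses conditional expectations, estimated from repeated runs, and the optimal gain is reached in the limit. Cao *et al.* [3] removed the model knowledge and the initial stabilizer, again through regressions on expectations. Zhang *et al.* [4] treated regime switching.

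Other work measures learning over long times or many episodes. See Duncan *et al.* [5] and Basei *et al.* [6] for additive noise, and Huang *et al.* [7] for a scalar state with multiplicative noise. Liu [8] separated logarithmic from square-root regret by asking whether indistinguishable models share an optimal gain. Our condition for zero regret has the same form, with a different notion of indistinguishability.

That noise-free combinations of coordinates give exact equations for drift parameters is an old idea in statistics. See Le Breton and Musiela [9] on degenerate Gaussian diffusions, and the exact estimators of Cialenco and Lototsky [10] for bilinear equations. Section IV uses this idea directly. In those works the degeneracy is given, whereas here the controller may have to create it.

### B. Motivation

The aim of [1] is to learn the optimal control online, from local trajectories and partial knowledge of the system. An online controller sees one sample path and pays for its experiments. We therefore ask when one local path suffices, and what must be known beforehand.

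With a known model, the number of Brownian motions is a matter of notation. For learning it is not, since further noises can cover the directions in which the drift was visible. We also ask how many noises the controller can overcome.

### C. Contribution

The state is observed without error. Except in the last item, the diffusion coefficients are known.

(i) For every initial state $x$ outside a proper algebraic set, and every drift satisfying a rank condition, one trajectory determines the drift exactly modulo a subspace $\mathcal N(x)$. The time and energy are arbitrarily small, and no stabilizer or bound on the drift is needed. Drifts differing by an element of $\mathcal N(x)$ become indistinguishable as time and energy vanish (Theorem 2.1).

(ii) Over a compact set of such drifts, all stabilizable, the minimax regret vanishes near $x$ if and only if drifts differing by an element of $\mathcal N(x)$ have the same optimal gain (Theorem 2.2). In the model of [1], this holds whenever $D\ne0$ (Theorem 3.1).

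(iii) For almost all diffusion coefficients and initial states, either all but $d$ drift parameters are revealed or none is. The first case holds for $d<\nu$, the second holds for $d\ge n+m$, and both occur in between. Here $\nu$ is the least target dimension of a nonsingular bilinear map on $\mathbb R^n\times\mathbb R^{m+1}$ (Theorem 3.2).

(iv) For one Brownian motion, under rank conditions, the drift solves an explicit linear equation. One suitable entry of $[A\ B]$ is then all the prior knowledge required (Theorem 4.1).

Section II gives the algorithm and the general criterion. Section III computes $\mathcal N(x)$. Section IV gives the explicit equation and examples.

*Notation.* Put $p=n+m$ and $\mathbb M=\mathbb R^{n\times p}$, with the Frobenius inner product $\langle\cdot,\cdot\rangle$. All norms $|\cdot|$ are Euclidean, and $\chi(u)=(1+|u|^2)^{1/2}$. The symmetric $n\times n$ matrices form $\mathcal S^n$. The constant $\kappa$ may change from line to line.

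## II. Online Algorithm for Exact Learning

Let $n,m,d\ge1$, and let $W$ be a standard $d$-dimensional Brownian motion. Consider

$$dX=(AX+Bu)\,ds+\sum_{j=1}^d(C_jX+D_ju)\,dW_j,\qquad X(0)=x.\tag{1}$$

Write $Z=(X,u)$, $F=[A\ B]$, $G_j=[C_j\ D_j]$ and $\Gamma(z)=[G_1z\ \cdots\ G_dz]$. Then (1) reads $dX=FZ\,ds+\Gamma(Z)\,dW$. The $G_j$ are known and the drift $F\in\mathbb M$ is not.

**Definition 2.1.** The drift $F$ is *reachable* if $\mathbb R^n$ is the only subspace that contains the ranges of $B,D_1,\dots,D_d$ and is invariant under $A,C_1,\dots,C_d$. It is *stabilizable* if some feedback $u=KX$ gives $\mathbb E|X(s)|^2\to0$ for every $x$.

Reachable drifts form an open set, which contains all controllable pairs $(A,B)$.

**Definition 2.2.** The *data* up to time $s$ consist of the path of $X$ on $[0,s]$ and a random seed independent of $W$. A *learner* chooses $u$ as a progressively measurable, locally square integrable function of the data. For each $F$, the closed-loop equation must have a strong solution, and any solution up to a stopping time must agree with it up to that time. The learner's *effort* is

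$$\mathcal E(s)=\int_0^s(1+|u(t)|^2)\,dt .$$

Thus effort is time plus energy. Stopping times below refer to the data. If $\mathcal E(\rho)\le1$, Doob's inequality and Gronwall's lemma give

$$\mathbb E_F\sup_{s\le\rho}|X(s)-X(0)|^2\le\kappa\,\mathbb E_F\,\mathcal E(\rho),\tag{2}$$

uniformly over bounded sets of drifts and initial states.

The cost is

$$J_F(x;u)=\mathbb E_F\int_0^\infty\big(X^\top QX+2u^\top SX+u^\top Ru\big)\,ds .$$

**Assumption 2.1.** Throughout, $R>0$ and $Q-S^\top R^{-1}S>0$.

We recall the theory for a known model [13], [14]. For stabilizable $F$, the stochastic algebraic Riccati equation has a unique solution $P_F>0$, and the gain

$$K_F=-R_F^{-1}\Big(B^\top P_F+\sum_jD_j^\top P_FC_j+S\Big),\qquad R_F=R+\sum_jD_j^\top P_FD_j,$$

is stabilizing and optimal. By the implicit function theorem, $P_F$ and $K_F$ are continuous in $F$. Every control of finite cost satisfies

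$$J_F(x;u)-x^\top P_Fx=\mathbb E_F\int_0^\infty(u-K_FX)^\top R_F(u-K_FX)\,ds.\tag{3}$$

**Problem (L).** Given a set $\mathcal F$ of stabilizable drifts, decide whether the minimax regret

$$\mathcal R(x)=\inf_{\text{learners}}\ \sup_{F\in\mathcal F}\big[J_F(x;u)-x^\top P_Fx\big]$$

is zero.

In a direction $\xi$, a change $M$ of the drift produces the signal $\xi^\top Mz$, against noise of size $|\Gamma(z)^\top\xi|$. The change is hard to detect if the squared ratio is bounded per unit of effort.

**Definition 2.3.** For $y\in\mathbb R^n$, let $\mathcal N_0(y)$ be the space of $M\in\mathbb M$ such that, for some $c<\infty$,

$$|\xi^\top Mz|\le c\,\chi(u)\,|\Gamma(z)^\top\xi|\qquad\text{for all }\xi\in\mathbb R^n,\ u\in\mathbb R^m,\ z=(y,u).\tag{4}$$

The space $\mathcal N(x)$ of *hidden directions* consists of those $M$ for which one constant $c$ works for all $y$ near $x$.

Equivalently, (4) says that $Mz=\Gamma(z)\lambda$ for some $|\lambda|\le c\chi(u)$. In particular, every $G_j$ is hidden. Without the factor $\chi$, this is the growth condition for the integral closure of a module [12].

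Let $\Pi(y)$ be the orthogonal projection of $\mathbb M$ onto $\mathcal N_0(y)^\perp$. Let $c(y)$ be the least constant in (4) valid on the unit ball of $\mathcal N_0(y)$, which is finite because the space is finite dimensional. Call $x$ *regular* if, near $x$, $\Pi$ is real analytic and $c(\cdot)$ is bounded.

**Lemma 2.1.** *All points outside a proper algebraic set are regular. Let $\mathbb B$ be a closed ball of regular points centered at $x$.*

*(i) If $M\in\mathcal N(x)$, then $\Pi(y)M=0$ on $\mathbb B$.*

*(ii) If $M\notin\mathcal N(x)$, then $\{y\in\mathbb B:\Pi(y)M=0\}$ lies in the zero set of a nonzero polynomial.*

*In particular, $\mathcal N(\cdot)$ is constant near $x$.*

*Proof.* By the Tarski–Seidenberg theorem, $\Pi$ and $c(\cdot)$ are semialgebraic. A semialgebraic map on $\mathbb R^n$ is analytic outside a proper algebraic set, and a semialgebraic set with empty interior lies in a proper algebraic set [15].

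If $\Pi(\cdot)M$ vanishes on a nonempty open subset of $\mathbb B$, then it vanishes on $\mathbb B$ by analyticity. This gives (i). In that case $M\in\mathcal N(y)$ for all interior points $y$, because $c(\cdot)$ is bounded on $\mathbb B$. Hence the set in (ii) has empty interior, and the remaining claims follow. ∎

Fix a regular $x$ and such a ball $\mathbb B$, of radius $2\gamma$. Write $\mathcal N=\mathcal N(x)$ and $r=\dim\mathcal N^\perp$, and let $F^\perp$ be the projection of $F$ onto $\mathcal N^\perp$.

A *design* is a finite list of triples $(w_k,\xi_k,u_k)\in(0,\infty)\times\mathbb R^n\times\mathbb R^m$ with $\sum_kw_k\chi(u_k)^2=1$. It prescribes holding the control $u_k$ for a time proportional to $w_k$ while watching $\xi_k^\top X$.

**Lemma 2.2.** *For each $\eta>0$ there are finitely many designs with the following property. For every $y\in\mathbb B$ and $|M|=1$, one of them satisfies, with $z_k=(y,u_k)$,*

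$$\Big|\sum_kw_k\xi_kz_k^\top-\Pi(y)M\Big|<\eta,\qquad\sum_kw_k|\Gamma(z_k)^\top\xi_k|^2<\eta^2.\tag{5}$$

*Proof.* Fix $(y,M)$. Let $V$ be the span of the matrices $\zeta z^\top$ with $\zeta\in\mathbb R^n$ and $z=(y,u)$. Define a seminorm on $V$ by

$$\|\ell\|_*=\inf\Big\{\sum_k\chi(u_k)|\Gamma(z_k)^\top\zeta_k|:\ \ell=\sum_k\zeta_kz_k^\top\Big\}.$$

Since $V^\perp\subset\mathcal N_0(y)$, the matrix $\ell=\Pi(y)M$ lies in $V$. The Hahn–Banach theorem gives $M'$ with $|\langle M',\cdot\rangle|\le\|\cdot\|_*$ on $V$ and $\langle M',\ell\rangle=\|\ell\|_*$. Then $M'$ satisfies (4) with $c=1$, so it is orthogonal to $\ell$. Thus $\|\ell\|_*=0$.

We can therefore write $\ell=\sum_k\zeta_kz_k^\top$ and choose $a_k>|\Gamma(z_k)^\top\zeta_k|$ with $0<t:=\sum_k\chi(u_k)a_k<\eta$. Put

$$w_k=\frac{a_k}{t\chi(u_k)},\qquad \xi_k=\frac{\zeta_k}{w_k}.$$

This is a design. The first quantity in (5) is zero, and the second is at most $t^2$. The strict inequalities persist for nearby $(y,M)$, so compactness completes the proof. ∎

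Fix a Borel choice of a design satisfying (5) for each $(y,M)$. Let $L_\eta<\infty$ bound $\sum_kw_k|\xi_k|^2$ over the chosen designs.

---

**Algorithm 1** *Learning the drift along one trajectory*

1. **Initialization:** Choose $0<\eta\le\tau$ and an integer $N\ge1$. Put $h=\eta/N$.
2. **For** $i=1,\dots,r$, choose measurably a unit matrix $M_i\in\mathcal N^\perp$ orthogonal to $v_1,\dots,v_{i-1}$, and perform Steps 3 and 4.
3. **Probing:** Use a fresh Brownian motion as the control, for an independent time uniform on $(0,\tau)$. Let $y_i$ be the state reached, and put $v_i=\Pi(y_i)M_i$.
4. **Reading:** Run $N$ cycles. In each, take the design for the current state and $M_i$, and hold each $u_k$ in turn for time $hw_k$. Record $h^{-1}\sum_k\xi_k^\top\Delta_kX$, where $\Delta_kX$ is the increment under $u_k$. Let $Y_i$ be the mean of the $N$ records.
5. **Output:** Return the solution $\widehat F\in\mathcal N^\perp$ of $\langle v_i,\widehat F\rangle=Y_i$, $1\le i\le r$.

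Halt with output $0$ if a probing control reaches norm $1$, if a probing step or cycle ends outside $\mathbb B$, or if the final system is singular.

---

The algorithm samples the state finitely often, and its effort is at most $3r\tau$. The next lemma shows that probing reaches informative states. It is a version of Hörmander's bracket argument [11].

**Lemma 2.3.** *Let $F$ be reachable, and let $u=u_0+\beta$ for a standard Brownian motion $\beta$ independent of $W$. For every initial state and every nonzero polynomial $f$ on $\mathbb R^p$, we have $f(Z(s))\ne0$ for almost every $(s,\omega)$.*

*Proof.* Suppose that $T=\{(s,\omega):f(Z(s))=0\}$ is not null. Let $\mathcal I$ be the space of polynomials $\varphi$ of degree at most $\deg f$ such that $\varphi(Z)=0$ almost everywhere on $T$. It contains $f$ and no nonzero constant.

Put $V_j=(G_jz)^\top\nabla_x$, and let $\mathcal L$ be the generator of $Z$. These operators do not raise degrees, and

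$$d\varphi(Z)=\mathcal L\varphi\,ds+\sum_jV_j\varphi\,dW_j+\sum_i\partial_{u_i}\varphi\,d\beta_i .$$

By the occupation times formula, the quadratic variation of $\varphi(Z)$ does not charge $\{\varphi(Z)=0\}$. Hence $V_j$ and $\partial_{u_i}$ preserve $\mathcal I$.

We next show that $\mathcal L$ preserves $\mathcal I$. Take a basis $(\varphi_i)$ of $\mathcal I$ and put $Y=(\varphi_i(Z))_i$. By the preceding step, the diffusion coefficients of $Y$ are bounded by $\kappa|Y|$. Let $\psi$ be smooth, compactly supported and equal to $1$ near $0$, and apply Itô's formula to $Y_i\psi(Y/\epsilon)$. This process, its stochastic integrand and its second-order term are all $O(\epsilon)$. The gradient is bounded and converges to $e_i\mathbf 1_{\{Y=0\}}$. Letting $\epsilon\to0$ gives

$$\int_0^s\mathbf 1_{\{Y=0\}}\,\mathcal L\varphi_i(Z)\,dt=0\quad\text{for all }s.$$

Since $Y=0$ almost everywhere on $T$, we get $\mathcal L\varphi_i\in\mathcal I$.

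It follows that $\mathcal I$ is also preserved by

$$V_0=\mathcal L-\tfrac12\sum_{j=1}^dV_j^2-\tfrac12\Delta_u=(G_0z)^\top\nabla_x,\qquad G_0:=F-\tfrac12\sum_{j=1}^dC_jG_j .$$

The directions $v\in\mathbb R^p$ with $\partial_v\mathcal I\subset\mathcal I$ form a subspace $\mathcal V\times\mathbb R^m$. Since $[\partial_v,V_j]=(G_jv)^\top\nabla_x$, each of $G_0,\dots,G_d$ maps this subspace into $\mathcal V$. In particular $C_j\mathcal V\subset\mathcal V$, so $F$ also maps it into $\mathcal V$. Reachability gives $\mathcal V=\mathbb R^n$. Thus $\mathcal I$ contains every derivative of $f$, including a nonzero constant. This is a contradiction. ∎

**Lemma 2.4.** *Let $\mathcal F$ be a compact set of reachable drifts and $0<\delta<1$. There are $\tau>0$ and $\kappa_\delta$ such that the following holds for all $\eta\le\tau$, all $N$, all $F\in\mathcal F$, and all starting states within $\gamma$ of $x$. Algorithm 1 uses effort at most $\delta$, and with probability at least $1-\delta$,*

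$$|\widehat F-F^\perp|\le\kappa_\delta\Big(\sqrt\eta+\sqrt{L_\eta/N}\Big).\tag{6}$$

*Proof.* We may assume $r\ge1$. A probing control reaches norm $1$ with probability at most $m\tau$. By (2), we can fix $\tau\le\delta/(3r)$ so that, with probability at least $1-\delta/3$, this never happens and $X$ stays in $\mathbb B$.

*The linear system.* Let $y'$ be the endpoint of an unhalted probing step from $y$. For $a>0$, consider

$$\mathbb P_F\big(y'\in\mathbb B,\ |\Pi(y')M|^2\le a\big)$$

as a function of $y\in\mathbb B$, $F\in\mathcal F$ and unit $M\in\mathcal N^\perp$. It is upper semicontinuous, because $y'$ is continuous in probability in $(y,F)$ and the condition is closed. By Lemmas 2.1(ii) and 2.3, it decreases to $0$ as $a\downarrow0$. By Dini's theorem, some $a>0$ makes it at most $\delta/(3r)$ everywhere.

Outside a further event of probability $\delta/3$, we thus have $\langle v_i,M_i\rangle=|v_i|^2>a$ for all $i$. By Lemma 2.1(i), $v_i\in\mathcal N^\perp$. Also $|v_i|\le1$, and the choice of $M_i$ shows that $v_i$ has distance more than $a$ from the span of its predecessors. The system in Step 5 therefore has determinant at least $a^r$ in absolute value. Its inverse is bounded in terms of $a$ and $r$.

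*The readings.* Condition on the past at the start of a cycle of round $i$, at a state $y\in\mathbb B$. Let $\xi(s)=\xi_k$ while $u_k$ is held. The record equals

$$\frac1h\int\xi^\top FZ\,ds+\frac1h\int\xi^\top\Gamma(Z)\,dW=:I_1+I_2 .$$

The cycle has effort $h$. By (2) and (5),

$$\mathbb E\big|I_1-\langle\Pi(y)M_i,F\rangle\big|\le\kappa\big(\eta+\sqrt{L_\eta h}\big),\qquad\mathbb EI_2=0,\qquad\mathbb EI_2^2\le\frac{2\eta^2}h+\kappa L_\eta .$$

Set these errors to zero for cycles that are not run. The terms $I_2$ are martingale differences, so their mean has variance at most $2\eta+\kappa L_\eta/N$.

The whole reading has effort at most $\eta$, and $\Pi$ is Lipschitz on $\mathbb B$. By (2), replacing each $\Pi(y)$ by $\Pi(y_i)$ costs at most $\kappa\sqrt\eta$ in mean. Hence

$$\mathbb E\big[|Y_i-\langle v_i,F\rangle|;\ \text{reading }i\text{ is completed}\big]\le\kappa\Big(\sqrt\eta+\sqrt{L_\eta/N}\Big).$$

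Apply Markov's inequality at level $\delta/(3r)$ to each reading. Since $\langle v_i,F\rangle=\langle v_i,F^\perp\rangle$, this proves (6). ∎

Choosing $\eta$ and then $N$ gives any accuracy at any prescribed effort, from finitely many samples. We can now prove the main result.

**Theorem 2.1.**

*(i) Let $x$ be regular and $0<\varepsilon<1$. There are a learner, a stopping time $\rho$ with $\mathcal E(\rho)\le\varepsilon$, and a function $\widehat F$ of the data up to $\rho$ such that*

$$\mathbb P_F\big(\widehat F=F^\perp\big)=1\qquad\text{for every reachable }F.$$

*The state stays within $\gamma$ of $x$ up to time $\rho$.*

*(ii) Let $x$ be arbitrary and $F'-F\in\mathcal N(x)$. There is a constant $\kappa$ with the following property. For every learner and every stopping time $\rho$ with $\mathbb E_F\mathcal E(\rho)\le\varepsilon\le1$, the laws of the data up to $\rho$ under $F$ and $F'$ are within $\kappa\sqrt\varepsilon$ in total variation.*

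*Proof.* (i) Exhaust the open set of reachable drifts by increasing compact sets $\mathcal F_k$, and put $\delta_k=\varepsilon8^{-k}$. Run Algorithm 1 for $k=1,2,\dots$, each time from the current state. Choose the parameters of run $k$ by Lemma 2.4 for $(\mathcal F_k,\delta_k)$, so that the bound (6) is at most $\delta_k$. Abort run $k$, with output $0$, when the state has moved by $\gamma2^{-k}$ since that run began.

The state then stays within $\gamma$ of $x$, and the total effort is at most $\varepsilon$. The runs accumulate at a stopping time $\rho\le\varepsilon$. On each successive step, the control is determined by the seed and the earlier data. So the closed-loop equation is uniquely solvable step by step, and its solution extends continuously to $\rho$. Put $u=0$ afterwards.

Fix a reachable $F$. By (2), run $k$ is aborted with probability at most $\kappa4^k\delta_k$, which is summable. Also $F\in\mathcal F_k$ for large $k$. By the Borel–Cantelli lemma, the outputs converge to $F^\perp$ almost surely. Let $\widehat F$ be their limit, or $0$ if there is none.

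(ii) Let (4) hold for $M=F'-F$ on a closed ball around $x$. Let $\sigma$ be the first time that $X$ reaches its boundary or the effort reaches $1$. By (2) and Markov's inequality, $\mathbb P_F(\sigma<\rho)\le\kappa\varepsilon$.

Up to $\rho\wedge\sigma$, put $\lambda=\Gamma(Z)^\dagger MZ$, where $\dagger$ is the pseudoinverse. On this interval $\Gamma(Z)\lambda=MZ$ and $|\lambda|\le c\chi(u)$. Put $\lambda=0$ afterwards, so that $\int|\lambda|^2ds\le c^2$.

Girsanov's theorem gives a measure $\mathbb Q$ under which $W'=W-\int\lambda\,ds$ is a Brownian motion independent of the seed, and the law of the seed is unchanged. Up to $\rho\wedge\sigma$ we have $dX=F'Z\,ds+\Gamma(Z)\,dW'$. By Definition 2.2, the data up to $\rho\wedge\sigma$ have the same law under $\mathbb Q$ as under $\mathbb P_{F'}$. Moreover,

$$\mathrm{KL}(\mathbb P_F\,\|\,\mathbb Q)=\tfrac12\mathbb E_F\int|\lambda|^2ds\le\tfrac12c^2\varepsilon .$$

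If an event $H$ is determined by the data up to $\rho$, then $H\cap\{\rho\le\sigma\}$ is determined by the data up to $\rho\wedge\sigma$. Pinsker's inequality gives $\mathbb P_F(H)\le\mathbb P_{F'}(H)+c\sqrt\varepsilon/2+\kappa\varepsilon$. ∎

Reachability cannot simply be dropped. If $B$ and all $G_j$ vanish, then $\mathcal N=\{0\}$, but for $A=I$ and $n\ge2$ the trajectory stays on a line and does not determine $A$.

The next theorem answers Problem (L).

**Theorem 2.2.** *Let $x$ be regular, and let $\mathcal F$ be a compact set of reachable, stabilizable drifts. Then $\mathcal R=0$ on a neighborhood of $x$ if and only if*

$$K_F=K_{F'}\quad\text{whenever }F,F'\in\mathcal F\text{ and }F'-F\in\mathcal N(x).\tag{7}$$

*If a pair $F,F'$ violates (7), then $\mathcal R(y)>0$ for every $y$ near $x$ with $K_Fy\ne K_{F'}y$.*

*Proof.* Suppose (7) holds. By compactness, $K_F$ is a continuous function of $F^\perp$ for $F\in\mathcal F$. Use the learner of Theorem 2.1(i) up to $\rho$, and then the gain determined by $\widehat F$. If $\widehat F$ matches no drift in $\mathcal F$, use the gain $0$.

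For $F\in\mathcal F$, the gain used is $K_F$ almost surely, so the cost is finite. The integrand in (3) vanishes after $\rho$ and is at most $\kappa\chi(u)^2$ before it. Thus $\mathcal R(x)\le\kappa\varepsilon$ for every $\varepsilon$. By Lemma 2.1, the same argument applies near $x$.

Conversely, let $F,F'$ violate (7). Take $y$ with $F'-F\in\mathcal N(y)$ and $K_Fy\ne K_{F'}y$. There are $a>0$ and a closed ball $U$ around $y$ such that

$$|u-K_Fy'|^2+|u-K_{F'}y'|^2\ge a\chi(u)^2\qquad(y'\in U,\ u\in\mathbb R^m).$$

For any learner started at $y$, let $\rho$ be the first time that $X$ reaches $\partial U$ or the effort reaches $\varepsilon$. By (2) and Theorem 2.1(ii), we can fix $\varepsilon$, independently of the learner, so that $\mathbb P_F(\mathcal E(\rho)=\varepsilon)\ge3/4$ and the two laws of the data are within $1/4$.

Put $I_F=\int_0^\rho|u-K_FX|^2ds$, and define $I_{F'}$ likewise. Then $\mathbb P_F(I_F+I_{F'}\ge a\varepsilon)\ge3/4$. Hence either $\mathbb P_F(I_F\ge a\varepsilon/2)\ge1/4$ or $\mathbb P_F(I_{F'}\ge a\varepsilon/2)\ge1/2$. In the second case, $\mathbb P_{F'}(I_{F'}\ge a\varepsilon/2)\ge1/4$. By (3), one of the two regrets is at least $\lambda_{\min}(R)\,a\varepsilon/8$. ∎

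## III. Hidden Directions and the Number of Noises

### A. One Brownian Motion

For $d=1$, write $G=[C\ D]$. We use the following elementary fact.

**Lemma 3.1.** *Let $M$ and $H$ be matrices of the same size with $\operatorname{rank}H\ge2$. If $Mz$ and $Hz$ are linearly dependent for every $z$, then $M\in\mathbb RH$.*

*Proof.* View the rows as linear forms $m_i$ and $h_i$, labeled so that $h_1,h_2$ are independent. The identity $m_1h_2=m_2h_1$ forces $m_1=\lambda h_1$. Then $m_ih_1=m_1h_i$ gives $m_i=\lambda h_i$ for every $i$. ∎

**Theorem 3.1.** *Let $d=1$. Then $\mathcal N(x)=\mathbb RG$ for every $x$, unless $D=0$ and $\operatorname{rank}C=1$. In that case, $\mathcal N(x)=\{M:\operatorname{range}M\subset\operatorname{range}C\}$ whenever $Cx\ne0$. Consequently, $F^\perp$ and $B$ determine $A$ if and only if $D\ne0$ or $C=0$.*

*Proof.* If $M\in\mathcal N(x)$, then $Mz\in\mathbb RGz$ on an open set. This settles $G=0$. It also shows that the $2\times2$ minors of $[Mz\ \ Gz]$ vanish identically, so Lemma 3.1 settles $\operatorname{rank}G\ge2$.

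Let $\operatorname{rank}G=1$. Then $\operatorname{range}M\subset\operatorname{range}G$. If $D\ne0$, the hyperplane $\ker G$ contains a point $(x,u)$, and $M$ vanishes on $\ker G$ near that point. Hence $M\in\mathbb RG$. If $D=0$ and $Cx\ne0$, then $|Cy|$ is bounded below near $x$, and every $M$ with range in that of $C$ satisfies (4).

Finally, if $D\ne0$ or $C=0$, then $\mathbb RG$ contains no nonzero matrix with vanishing last $m$ columns. Otherwise $G$ itself is such a matrix. ∎

Consider the setting of [1], where $B,C,D$ are known, and suppose $D\ne0$. From a regular initial state, a single learner then finds the optimal gain exactly by time $\varepsilon$, for every $A$ that makes the system reachable and stabilizable. Its total regret is at most $\kappa_A\varepsilon$.

If $D=0$ and $C\neq 0$, replacing $A$ by $A+\lambda C$ only adds a constant drift to $W$. No experiment of bounded duration can then determine $\lambda$.

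### B. Several Brownian Motions

Call $(\xi,u)$ a *silent pair* at $x$ if $\xi\ne0$ and $\xi^\top(C_jx+D_ju)=0$ for all $j$.

A bilinear map $b$ is *nonsingular* if $b(\xi,v)=0$ implies $\xi=0$ or $v=0$. Let $\nu=\nu(n,m)$ be the least $d$ admitting a nonsingular bilinear map $\mathbb R^n\times\mathbb R^{m+1}\to\mathbb R^d$. Injectivity in each argument and multiplication of polynomials give

$$\max(n,m+1)\le\nu\le n+m .$$

**Theorem 3.2.** *For almost every $(G_1,\dots,G_d)$, every drift is reachable, and almost every $x$ is regular and satisfies one of the following.*

*(E) There is a silent pair at $x$, and $\mathcal N(x)=\operatorname{span}(G_1,\dots,G_d)$. Moreover, $F^\perp$ and $B$ determine $A$.*

*(N) There is no silent pair at $x$, and $\mathcal N(x)=\mathbb M$.*

*If $d<\nu$, then (E) holds almost everywhere. If $d\ge n+m$, then (N) holds almost everywhere. If $\nu\le d<n+m$, each holds on a set of positive measure.*

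*In case (E), for a compact set of drifts and fixed effort and confidence, Algorithm 1 can achieve error $O(N^{-1/2})$ with $O(N)$ state samples.*

*Proof.* For almost every choice, $(C_1,D_1)$ is a controllable pair, so every drift is reachable. Almost every $x$ is regular by Lemma 2.1. Define

$$b_x\big(\xi,(t,u)\big)=\big(\xi^\top(tC_jx+D_ju)\big)_{j\le d},$$

and let $\mathcal Z$ be its zero set on the product of unit spheres $\mathbb S^{n-1}\times\mathbb S^m$.

For fixed $x\ne0$, the map $(G_j)\mapsto b_x$ is linear and onto the space of all bilinear maps. We apply the parametric transversality theorem and Fubini's theorem. Almost everywhere, $0$ is a regular value of $b_x$ on the product of spheres, and also of its restriction to $\{t=0\}$. Thus $\mathcal Z$ is empty or a manifold of dimension $n+m-1-d$, in which the points with $t\ne0$ are dense. These points correspond to silent pairs.

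*Suppose $\mathcal Z$ is empty.* By compactness, there is $a>0$ with $|\Gamma(y,u)^\top\xi|\ge a|\xi|\chi(u)$ for $y$ near $x$. Every $M$ then satisfies (4), so (N) holds.

*Suppose $\mathcal Z$ is not empty.* Then $d\le n+m-1$, and there is a silent pair $(\xi_0,u_0)$. Put $z_0=(x,u_0)$, and let $M\in\mathcal N(x)$. By (4), $\xi^\top Mz$ vanishes at all real solutions $(\xi,z)$ near $(\xi_0,z_0)$ of

$$\xi^\top G_jz=0,\qquad j=1,\dots,d.\tag{8}$$

If $n=1$, then $M$ vanishes on $\bigcap_j\ker G_j$, so $M\in\operatorname{span}(G_j)$.

Let $n\ge2$. We use the following form of Bertini's theorem [16, Theorem 17.16 and Proposition 18.10]. Take a smooth irreducible complex projective variety of dimension greater than $d$, contained in no hyperplane. A general linear subspace of codimension $d$ meets it transversally, in an irreducible variety that spans the subspace.

Apply this to the variety of rank-one matrices $[\xi z^\top]$, which has dimension $2n+m-2>d$. For almost every real $(G_j)$, the conclusion holds for the section $V$ defined by (8). By transversality, $V$ has holomorphic coordinates near $[\xi_0z_0^\top]$ in which real coordinates give real points. The form $\xi^\top Mz$ vanishes at these real points, hence on an open subset of $V$. By irreducibility it vanishes on $V$, and therefore on its span. So again $M\in\operatorname{span}(G_j)$.

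Since $d\le n+m-1\le nm$, the $D_j$ are linearly independent for almost every choice. Then no nonzero element of $\operatorname{span}(G_j)$ leaves $B$ unchanged, and (E) holds.

*The thresholds.* The set $\mathcal Z$ is empty exactly when $b_x$ is nonsingular. This is impossible for $d<\nu$. By the dimension count, it holds almost everywhere for $d\ge n+m$. For $d\ge\nu$, the nonsingular maps form a nonempty open set. For $d<n+m$, the first $d$ components of

$$(\xi_1u_1,\dots,\xi_1u_m,\ \xi_2t,\dots,\xi_nt)$$

have a regular zero at $\xi=e_1$, $(t,u)=(1,0)$. This zero persists on an open set of maps. The three assertions follow.

*The rate.* In case (E), suppose that $\xi^\top M(x,u)=0$ for all silent pairs at $x$. Then the smooth function $\xi^\top M(tx,u)$ vanishes on the regular level set $\mathcal Z$. By compactness, it is bounded by a multiple of $|b_x|$, so $M\in\mathcal N_0(x)$. Hence $\mathcal N_0(x)^\perp$ has a basis of matrices $\xi_kz_k^\top$ given by silent pairs.

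By the implicit function theorem, these pairs extend continuously to silent pairs at nearby $y$. They still give a basis of $\mathcal N_0(y)^\perp$, whose dimension is constant. Shrink $\mathbb B$, expand $\Pi(y)M$ in this basis, and take all $w_k\chi(u_k)^2$ equal, rescaling the $\xi_k$ accordingly. This gives designs of bounded length for which both quantities in (5) vanish and $L_\eta$ is bounded independently of $\eta$. Taking $\eta=1/N$ in (6) proves the rate. ∎

The number $\nu$ is classical in topology. The Hopf–Stiefel theorem [17, Chapter 12] says that a nonsingular bilinear map $\mathbb R^a\times\mathbb R^b\to\mathbb R^d$ can exist only if $\binom dk$ is even for $d-b<k<a$. Consequently,

$$\nu=n+m\qquad\text{whenever }\binom{n+m-1}{m}\text{ is odd}.$$

For $m=1$ this gives $\nu=n+1$ when $n$ is odd, while complex scalar multiplication gives $\nu=n$ when $n$ is even. So with one input and $n$ noises, case (E) holds almost everywhere if and only if $n$ is odd. With seven inputs, octonion multiplication gives $\nu(8,7)=8$, whereas $\nu(9,7)=16$.

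## IV. Online Implementation with One Brownian Motion

### A. Online Implementation

For $d=1$, Algorithm 1 can often be replaced by one linear equation. Put $g=GZ$ and $\Lambda=|g|^2I-gg^\top$. Since $\Lambda g=0$, multiplication by $\Lambda$ removes the noise from (1). For piecewise continuous controls, almost surely,

$$\int_0^{\Delta t}\Lambda\,F\,ZZ^\top ds=\int_0^{\Delta t}\Lambda\,(dX)\,Z^\top .\tag{9}$$

This equation for $F$ contains no expectation.

**Theorem 4.1.** *Let $d=1$, and let $x$ and $\Delta t>0$ be arbitrary.*

*(i) Suppose that $F$ is reachable, $\operatorname{rank}G\ge2$, and $u$ is a Brownian motion independent of $W$. Almost surely, the data on $[0,\Delta t]$ determine $G$ up to sign, and the solution set of (9) is $F+\mathbb RG$. Hence $F$ is determined by the data and any one entry of $F$ whose counterpart in $G$ is nonzero.*

*(ii) Suppose that $B,C,D$ are known. Let $u=K^{(0)}X$ on the first half of the interval and $u=K^{(1)}X$ on the second. Assume that $C+DK^{(0)}$ and $C+DK^{(1)}$ are linearly independent and have rank at least $2$. Then (9) determines $A$, almost surely on the event that the matrices $X(s)X(s)^\top$ span $\mathcal S^n$ on each half.*

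*In both cases, replace the integrals by left Riemann sums on a uniform grid of mesh $h$ containing $\Delta t/2$. With $G$ and the known entries fixed, the least squares solution has error $O(\sqrt h)$ in probability, on the stated event in case (ii).*

*Proof.* Let $M$ be the difference of two solutions. Taking the inner product of its homogeneous equation with $M$ gives

$$\int_0^{\Delta t}\Big(|GZ|^2|MZ|^2-\big((GZ)^\top MZ\big)^2\Big)ds=0 .$$

Thus all $2\times2$ minors of $[MZ\ \ GZ]$ vanish along the path. These minors are quadratic forms in $Z$.

(i) Divide the interval into $\dim\mathcal S^p$ pieces. At the start of each, choose measurably a nonzero quadratic form vanishing on the path so far, if there is one. By the Markov property and Lemma 2.3, it almost surely does not vanish identically on the next piece. The dimension of the space of such forms therefore drops to zero, and the matrices $ZZ^\top$ span $\mathcal S^p$.

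The minors then vanish identically, and Lemma 3.1 gives $M\in\mathbb RG$. Conversely, $\Lambda GZ=0$, so all of $F+\mathbb RG$ solves (9). The quadratic variation of $X$ has density $GZZ^\top G^\top$. By the spanning property, it determines $Gzz^\top G^\top$ for all $z$, and hence $G$ up to sign.

(ii) Here $M=[M_0\ 0]$. The spanning condition shows that $M_0y$ and $(C+DK^{(i)})y$ are dependent for every $y$ and $i=0,1$. By Lemma 3.1, $M_0$ is a multiple of both matrices, so $M_0=0$.

Finally, on each half, $Z$ has bounded moments of every order and is $\tfrac12$-Hölder in every $L^q$. By the Itô isometry, discretization changes the coefficients and the right side of (9) by $O(\sqrt h)$ in $L^2$. The limiting system is injective in the unknown entries, which gives the rate. ∎

With intervals of equal length, each row of the data matrix in [1] is a fixed linear function of $X(t_j)X(t_j)^\top$. The invertibility assumed there thus implies the spanning condition in (ii). Under the stated conditions on the two gains, one path from each of the first two iterations of that algorithm already determines the optimal control.

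### B. Examples

*Example 1.* The first example of [1] has

$$A=\begin{bmatrix}0.3&0.7\\-0.9&0.5\end{bmatrix},\quad B=\begin{bmatrix}0.2\\0\end{bmatrix},\quad C=\begin{bmatrix}0.05&0.03\\0.05&0.02\end{bmatrix},\quad D=\begin{bmatrix}0.05\\0.06\end{bmatrix}.$$

The pair $(A,B)$ is controllable and $\det C\ne0$, so Theorem 4.1(i) applies. The sign of $G$ does not affect $K_F$. Of the twelve system coefficients, it is therefore enough to know that the second entry of $B$ is zero. One trajectory under Brownian probing, on any interval, then gives the optimal gain exactly.

*Example 2.* Let $m=1$, $d=n$, and

$$dX_i=(AX+Bu)_i\,ds+(X_i+u)\,dW_i,\qquad i=1,\dots,n.$$

Every drift is reachable, and the diffusion is nondegenerate at almost every $(x,u)$. Nevertheless, $(e_i,-y_i)$ is a silent pair at every $y$. So the $i$th row of any $M\in\mathcal N(x)$ is a multiple of $(e_i^\top,1)$, and $\mathcal N(x)=\operatorname{span}(G_j)$. Let $B$ be known. At regular states, the minimax regret is then zero over every compact set of stabilizable drifts.

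*Example 3.* Let $n=d=2$ and $m=1$. Let $O$ be rotation by a right angle, and take

$$dX=(AX+Bu)\,ds+(X+ue_1)\,dW_1+O(X+ue_1)\,dW_2 .$$

Every drift is reachable, and $|\Gamma(y,u)^\top\xi|=|\xi|\,|y+ue_1|$. Near any $x$ with $x_2\ne0$, this is at least $a|\xi|\chi(u)$ for some $a>0$, so $\mathcal N(x)=\mathbb M$. Any two stabilizable drifts with $K_Fx\ne K_{F'}x$ then force positive regret. Together with Example 2 for $n=2$, this exhibits both behaviors at $d=\nu(2,1)=2$.
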